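# Limits of epidemic prediction with perfect case data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epidemic parameters are hard to infer early in an outbreak, and noisy surveillance is the usual explanation. This article determines what remains unknown when the time of every infection is recorded. We consider homogeneously mixing stochastic epidemics with independent, identically distributed infectivity profiles. Our moment, variation and positivity conditions cover the Markov SIR and SEIR models, with or without gamma-distributed superspreading. Each model has an explicit *apparent kernel*. In the branching regime, given survival, the infection times of two models have equivalent laws if their apparent kernels agree, and singular laws otherwise. For up to $N^{1-\epsilon}$ cases in a population of size $N$, and under a spectral gap condition that SIR satisfies, we find the exact order of the number of cases needed to separate two given models. In particular, $O(N^{2/3})$ exact infection times cannot consistently distinguish a Markov SIR epidemic from an SIR epidemic with suitable superspreading and any prescribed larger $R_0$. If more general profiles are allowed, $N^{1-\epsilon}$ infection times do not suffice either.

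**Keywords:** SIR model, epidemic prediction, identifiability, hypothesis testing, branching process, nonlinear filtering

## 1 Introduction

In the SIR equations
$$
\frac{ds}{dt}=-\beta is,\qquad \frac{di}{dt}=\beta is-\gamma i, \tag{1}
$$
the reproductive number $R_0=\beta/\gamma$ determines the height of the peak and the final size of the epidemic [1]. Early growth reveals a different quantity, $\delta=\beta-\gamma$. Melikechi et al. [2] added Gaussian noise to the incidence given by (1). Using approximations supported by simulation, they showed that likelihood ratio tests have little power along the line $\beta-\gamma=\delta$. Related obstacles are described in [3, 4].

This leaves open whether better surveillance would remove the difficulty. A real epidemic is random, and its fluctuations depend on how the disease is transmitted. A list of a million infection times could contain much more information than a smooth curve drawn through them. One would like to know exactly which features of transmission such a list determines.

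The closest earlier result is due to Lockhart [5]. Under mild conditions, the generation sizes of a supercritical Galton–Watson process allow consistent estimation of the offspring mean and variance only. Braunsteins, Hautphenne and Kerlidis [6] extended this to controlled branching processes. These results concern a fully observed Markov chain that yields one number per generation. Infection times are not Markov, because generations overlap and infectivity is hidden, and they yield exponentially many numbers per generation.

Several other results are related. Central limit theorems for general branching processes [7, 8] describe fluctuations of counts through transforms on the line $\operatorname{Re}z=\delta/2$, but do not control likelihoods. The scale $N^{2/3}$ appears in the branching approximation of Barbour and Utev [9], and in the Cramér–Rao bound of Baek et al. [10] for estimating $N$ when infections and recoveries are both observed. Rizoiu et al. [11] linked SIR to the self-exciting process of Hawkes [12] by averaging over the prior law of the infectious periods. It has also been noted that different stationary self-exciting models can share a power spectrum [13].

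The goal of this article is to settle the testing problem for exact infection times, within the class of models defined in Section 2. Theorem 1 gives a complete invariant for the branching regime. Theorem 2 includes the depletion of susceptibles for up to $N^{1-\epsilon}$ cases, under a spectral gap condition. Theorem 3 applies both to SIR. It shows that a whole half-line of the parameters identified in [2] remains indistinguishable with perfect early data, once individual variation in infectivity is unknown.

## 2 Statistical model

A *model* is the law of a random right-continuous function $\lambda:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0)$. The value $\lambda(a)$ is a person's infectivity at time $a$ after infection. Let $A=\mathbb E\lambda$, and let $B$ be the total variation of $\lambda$ on $\mathbb R$. Every model is assumed to satisfy the following conditions.

- **(M1)** All moments of $B$ are finite.
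- **(M2)** $R_0=\int_0^\infty A(a)\,da$ lies in $(1,\infty)$.
- **(M3)** For some $K_*$, we have $\mathbb P(B\le K_*,\ \inf_J\lambda>0)>0$ for every compact $J\subset(0,\infty)$.

The *Markov SIR model* has $\lambda(a)=\beta\mathbf 1\{a<I\}$ for $a\ge0$, with $I$ exponential of rate $\gamma$. *SIR with superspreading* multiplies this profile by an independent gamma variable $\nu$ of mean $1$ and variance $v$, in the spirit of [14]. Both have $A(a)=\beta e^{-\gamma a}$, for which the Kermack–McKendrick equations reduce to (1). Markov SEIR models also satisfy (M1) and (M3).

Cases occur at times $0=t_0<t_1<\cdots$ and receive independent profiles $\lambda_0,\lambda_1,\dots$. We set $t_n=\infty$ if case $n$ never occurs. Let $Z_t$ count the cases in $[0,t]$. In a population of size $N\le\infty$, infections occur at rate $s_t\Lambda_t$, where
$$
s_t=1-Z_{t-}/N,\qquad \Lambda_t=\sum_{t_i<t}\lambda_i(t-t_i).
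$$
When $N=\infty$ this is a branching process, with survival event $\mathcal S=\{Z_t\to\infty\}$. The profiles and the transmission tree are not observed.

A hat denotes the Laplace transform. The growth rate $\delta>0$ solves $\hat A(\delta)=1$, and we put $\rho=\delta/2$. We use two kinds of data.

- $\mathbb P^{N,n}$ is the law of $(t_1,\dots,t_n)$ given $t_n<\infty$.
- For $N=\infty$, $\mathbb Q$ is the law of all report times given $\mathcal S$. Each case is independently reported with known probability $p\in(0,1]$, after a delay with known law $\varpi$.

We assume $\hat\varpi$ has no zeros in $\operatorname{Re}z>0$, as is true for constant and gamma delays. Exact infection times correspond to $p=1$ and zero delay.

## 3 Results

### 3.1 The apparent kernel

On the line $\operatorname{Re}z=\rho$, let $V(z)=\mathbb E|\hat\lambda(z)-\hat A(z)|^2$. By Lemma 1, there is a unique function $\Psi$ that is analytic and zero-free on $\operatorname{Re}z\ge\rho$, tends to $1$ at infinity, and has $|\Psi|^2=1+V$ on that line. Explicitly,
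$$
\Psi(z)=\exp\left\{\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+V(\rho+i\omega))}{z-\rho-i\omega}\,d\omega\right\},\qquad \operatorname{Re}z>\rho .
$$
The *apparent kernel* is the function $h$ on $[0,\infty)$ defined by
$$
1-\hat h=\frac{1-\hat A}{\Psi}. \tag{2}
$$
It determines $\delta$, which is the largest real root of $\hat h=1$. If infectivity is deterministic, then $h=A$. When two models are compared, they carry the indices $0$ and $1$.

**Theorem 1.** *Let two models satisfy (M1)–(M3) and have the same $p$ and $\varpi$. If $h_0=h_1$, then $\mathbb Q_0$ and $\mathbb Q_1$ are mutually absolutely continuous. Otherwise they are mutually singular.*

The proof is in Appendix C. If $h_0=h_1$, a statistic that converges in probability to a constant under one model converges to the same constant under the other. The criterion does not involve $p$ or $\varpi$. Thus removing known underreporting and delays does not change which models can be consistently distinguished.

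The kernel $h$ has a direct interpretation. Suppose $B$ is bounded and $N=\infty$. Lemma 3 and Proposition 1 below show that, almost surely on $\mathcal S$, the infection rate conditional on past infection times is
$$
\sum_{t_i<t}h(t-t_i)+O(e^{(\rho-c)t})\qquad\text{for some }c>0 .
$$
The error is exponentially smaller than the Poisson noise, which has size $e^{\rho t}$.

### 3.2 Hypothesis testing in a finite population

Two sequences of laws are *contiguous* if they have the same sequences of events whose probabilities tend to zero. In that case, if the type I error of a test tends to $0$, its type II error tends to $1$. They are *separated* if some sequence of tests has both errors tending to $0$.

We use the following spectral gap condition. It depends only on $h$, and it holds for SIR.

- **(G)** The only root of $\hat A(z)=1$ in $\operatorname{Re}z\ge\rho$ is $\delta$.

**Theorem 2.** *Let two models satisfy (M1)–(M3). Let $N\to\infty$ and $n=n(N)\to\infty$, with $n\le N^{1-\epsilon}$ for some $\epsilon>0$.*

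*(a) If $h_0\ne h_1$, then $\mathbb P_0^{N,n}$ and $\mathbb P_1^{N,n}$ are separated.*

*(b) Suppose $h_0=h_1$ and (G) holds. Put*
$$
k=\inf\{j\ge1:\hat A_0((j+1)\delta)\ne\hat A_1((j+1)\delta)\}.
$$
*The laws are contiguous if $k=\infty$ or $n=O(N^{2k/(2k+1)})$. They are separated if $k<\infty$ and $n/N^{2k/(2k+1)}\to\infty$.*

The proof is in Appendix D. For $k\ge2$, the result reaches beyond the scale $N^{2/3}$ of the branching approximation.

### 3.3 Implications for the SIR model

For SIR with superspreading, Appendix E gives
$$
h(a)=(\kappa+\rho)e^{-(\kappa-\rho)a},\qquad \kappa^2=\rho^2+2\beta\gamma+v\beta(\beta+\gamma). \tag{3}
$$
The Markov model is the case $v=0$. On survival, its branching version is therefore equivalent to the Hawkes process with kernel (3), and singular to the one with kernel $\beta e^{-\gamma a}$.

**Theorem 3.** *Let model 0 be Markov SIR with $\beta_0>\gamma_0>0$, and let $\delta=\beta_0-\gamma_0$.*

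*(a) Let $\beta>\gamma>0$. A model with $A(a)=\beta e^{-\gamma a}$ and apparent kernel $h_0$ exists if and only if*
$$
\beta-\gamma=\delta\quad\text{and}\quad\beta\gamma\le2\beta_0\gamma_0 .
$$
*When $\gamma<\gamma_0$, it can be taken to be SIR with superspreading. When $\gamma\ne\gamma_0$, Theorem 2(b) applies to every such model with $k=1$.*

*(b) For every $R>\beta_0/\gamma_0$ and $\epsilon\in(0,1)$, there is a model 1 with reproductive number $R$, not depending on $N$, such that $\mathbb P_0^{N,n}$ and $\mathbb P_1^{N,n}$ are contiguous for $n=\lfloor N^{1-\epsilon}\rfloor$.*

*(c) Let model 1 be a different Markov SIR model with $\beta_1-\gamma_1=\delta$. At any fixed level in $(0,1)$, the most powerful test of $\mathbb P_0^{\infty,n}$ against $\mathbb P_1^{\infty,n}$ has type II error*
$$
\mathcal E_2=n^{-(\kappa_1-\kappa_0)^2/(4\delta\kappa_1)+o(1)},\qquad \kappa_j^2=\rho^2+2\beta_j\gamma_j .
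$$

Part (c) shows that fluctuations do distinguish points on the line $\beta-\gamma=\delta$ if the Markov model is exactly right. They do so slowly. Testing the parameters $(0.21,0.07)$ of [2] against $(0.28,0.14)$ gives $\mathcal E_2\approx n^{-0.066}$ on the logarithmic scale.

Part (a) shows how much this depends on the model being exactly right. The four models in Table 1 share one apparent kernel, so $O(N^{2/3})$ exact infection times cannot separate them. In the third, the offspring variance equals that of a negative binomial law with dispersion $0.1$. Any estimator that is consistent for Markov SIR at this stage converges to $R_0\approx1.44$ on data from that model, although the true value is $3$.

| Infectivity | $(\beta,\gamma)$ | $R_0$ | Peak of $i$ | Final size |
|---|---|---|---|---|
| Deterministic, $\lambda=A$ | (0.617, 0.477) | 1.29 | 3% | 42% |
| Markov SIR | (0.460, 0.320) | 1.44 | 5% | 54% |
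| Superspreading, $v=4.5$ | (0.210, 0.070) | 3 | 30% | 94% |
| Superspreading, $v=8.64$ | (0.168, 0.028) | 6 | 53% | 99.7% |

**Table 1.** *Models with $\delta=0.14$ and $\kappa^2-\rho^2=0.294$.* Entries are rounded. The last two columns are computed from (1).

## 4 Discussion

A growing outbreak reveals a single combination of mean infectivity and its variability, namely $h$. A model with the correct $h$ cannot be consistently rejected in the branching regime, however wrong its predicted peak may be. Contact tracing, or direct measurement of infectious periods, supplies information that more complete case counting does not.

The results are asymptotic. Equivalence and contiguity exclude consistent inference, but allow the data to carry a bounded amount of evidence. The models in Theorem 3(b) place their extra transmission late in infection, so they change $R_0$ but need not change the peak much. The models in Theorem 3(a) change both. We have not treated structured mixing, unknown reporting parameters, or observation of a positive fraction of the population.

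## Appendix A. Factorization and regular paths

Constants $C,c>0$ may change from line to line, and $b\in(0,\rho)$ is a sufficiently small constant. We write $F_t\lesssim G_t$ if $|F_t|\le C_\eta e^{\eta t}G_t$ for every $\eta>0$. For an interval $J$, let $\|F\|_J$ be the supremum of $|F|$ plus the variation of $F$ on $J$. Decomposing $F$ into monotone functions gives, for any signed measure $\mu$,
$$
\Big|\int_JF\,d\mu\Big|\le\|F\|_J\sup_{\text{intervals }J'\subset J}|\mu(J')|. \tag{4}
$$

Put $x=\lambda-A$, and for $t\in\mathbb R$ let $\Gamma(t)=\mathbb E\int_0^\infty e^{-\delta a}x(a+t)x(a)\,da$. The first lemma is a Wiener–Hopf factorization.

**Lemma 1.** *The function $\Psi$ exists and is unique. Moreover, $\Psi=1+\hat\psi$ and $1/\Psi=1-\hat g$ for real functions on $[0,\infty)$, with $g$ locally Lipschitz and $|\psi|+|g|+|g'|\le Ce^{(\rho-b)t}$. Finally,*
$$
g(t)=\Gamma(t)-\int_0^\infty g(a)\Gamma(t-a)\,da,\qquad t>0. \tag{5}
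$$

*Proof.* By (M1), $\Gamma$ is Lipschitz and $|\Gamma|+|\Gamma'|\le C\min(1,e^{\delta t})$. Its two-sided transform on $0<\operatorname{Re}z<\delta$ is $\hat\Gamma(z)=\mathbb E[\hat x(z)\hat x(\delta-z)]$. This equals $V\ge0$ on $\operatorname{Re}z=\rho$. It is $O(|z|^{-2})$ at infinity, because $|\hat\lambda(z)|\le B/|z|$.

Hence $\log(1+\hat\Gamma)$ is analytic and $O(|z|^{-2})$ on a strip $|\operatorname{Re}z-\rho|\le2b$. By inversion, it is the transform of a real continuous function $l$ with $|l(t)|\le Ce^{\rho t-2b|t|}$. Set $l_+=l\mathbf 1_{[0,\infty)}$ and $\Psi=\exp\hat l_+$. This is the function displayed in Section 3.1. Symmetry under $z\mapsto\delta-z$ gives $1+\hat\Gamma(z)=\Psi(z)\Psi(\delta-z)$. Uniqueness follows from the maximum principle, applied to the ratio of two solutions and to its reciprocal.

We have $|l_+^{*j}(t)|\le C^jt^{j-1}e^{(\rho-2b)t}/(j-1)!$. Expanding $\exp(\pm\hat l_+)$ gives the bounds on $\psi$ and $g$. The function $(1-\hat g)(1+\hat\Gamma)-1=\hat\psi(\delta-z)$ is the transform of a function supported on $t\le0$, which proves (5). Differentiating (5) bounds $g'$. ∎

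In particular, $h=A+g-A*g$. Define
$$
\bar\Lambda_t=\sum_{t_i<t}A(t-t_i),\qquad X_t=\Lambda_t-\bar\Lambda_t,\qquad D_t=\sum_{i<Z_t}\frac{i}{N-i},\qquad dY_t=\frac{dZ_t}{s_t}-\bar\Lambda_t\,dt .
$$
The measure $dZ$ includes the atom at $0$, and all processes vanish at negative times. Then $Y=Z+D-A*Z$. With $u=\sum_{j\ge1}A^{*j}$, this becomes
$$
Z=(Y-D)+u*(Y-D). \tag{6}
$$

The function $1-\hat A$ has finitely many zeros in $\operatorname{Re}z\ge\rho$. Its only zero in $\operatorname{Re}z\ge\delta$ is the simple zero $\delta$. Shifting the contour in the inversion of $\hat u-\hat A=\hat A^2/(1-\hat A)$ gives
$$
u(t)=a_*e^{\delta t}+O(e^{(\delta-b)t}),\qquad a_*=-1/\hat A'(\delta). \tag{7}
$$
Under (G), the error is $O(e^{\rho t})$. The epidemic is dominated by the branching process, so $\mathbb EZ_t\le Ce^{\delta t}$ for every $N$.

For $N=\infty$ we use the birth-order martingales of Nerman [18]. The time $t_j$ is determined by the lives of cases $0,\dots,j-1$, and the life of case $j$ is independent of them. Here a life consists of a profile, transmission ages and reporting variables. Let $\zeta_i(a)$ be copies of a centered function of one life, vanishing for $a<0$, with $\mathbb E\zeta(a)^2\le C(1+a^2)$. Then $S_j(t)=\sum_{i\le j}\zeta_i(t-t_i)$ is a martingale in $j$, and Doob's inequality gives
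$$
\mathbb E\sup_jS_j(t)^2\le Ce^{\delta t}. \tag{8}
$$
Centered offspring counts give $S_\infty(t)=Y_t-1$. Hence $\mathcal W(z)=z\hat Y(z)$ is almost surely analytic in $\operatorname{Re}z>\rho$, and it has mean $1$.

**Lemma 2.** *Let $N=\infty$. If $\hat A(z_0)=1$ and $\operatorname{Re}z_0>\rho$, then $\mathcal W(z_0)\ne0$ almost surely on $\mathcal S$.*

*Proof.* For $\operatorname{Re}z>\delta$ we have $\mathcal W(z)=(1-\hat A(z))\sum_ie^{-zt_i}$. Thus $\mathcal W(z_0)=0$ on extinction. Splitting at the first generation and continuing analytically gives $\mathcal W(z_0)=\sum_je^{-z_0a_j}\mathcal W_j$. Here the $a_j$ are the transmission ages of case $0$, and the $\mathcal W_j$ are independent copies of $\mathcal W(z_0)$.

Given $\lambda_0$ and their number, the randomly ordered ages are independent and have a density. So, almost surely, the sum vanishes only when every $\mathcal W_j$ does. Therefore $\mathbb P(\mathcal W(z_0)=0)$ is a fixed point of the offspring generating function. It is less than $1$ because $\mathbb E\mathcal W(z_0)=1$, so it equals the extinction probability. ∎

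Consider a family of paths, each with a population size $N$ and a horizon $\tau\le\infty$. Call the family *regular* for a model if the following hold with constants uniform over the family. Each path has $t_1\ge1/K$ and a number $W\in[1/K,K]$ such that, for $0\le t\le\tau$ and $t-1\le t'\le t$,
$$
|Z_t-We^{\delta t}|\le Ke^{(\delta-b)t},\qquad Z_t/N\le e^{-bt}/2, \tag{9}
$$
$$
Y_t-Y_{t'}\lesssim e^{\rho t}\big(\sqrt{t-t'}+e^{-bt}\big). \tag{10}
$$

**Lemma 3.** *In each of the following settings, there are regular families with conditional probability arbitrarily close to $1$, and with $W=a_*\int_0^\tau e^{-\delta t}Y_t\,dt$.*

*(i) $N=\tau=\infty$, conditional on $\mathcal S$.*

*(ii) $N$ is large, $e^{\delta\tau}=N^\theta$ with $\theta<1$ fixed, $n\to\infty$ and $n=o(N^\theta)$, conditional on $t_n<\infty$.*

*In (ii), $\mathbb P(t_n<\infty)$ tends to the branching survival probability.*

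*Proof.* Orthogonality gives $\mathbb EX_t^2\le Ce^{\delta t}$. By Markov's inequality, the quantities $Z_m$, $\sum_{t_i\le m}B_i$ and $\int_0^mX_t^2dt$ are at most $Cm^2e^{\delta m}$ for all integers $m\ge1$, with probability close to $1$ uniformly in $N$. This gives the second part of (9).

Write $Z_t=1+\mathcal N(\int_0^ts\Lambda)$, with $\mathcal N$ a unit Poisson process. Bernstein's inequality and a union bound over integer endpoints show that, with probability close to $1$,
$$
|\mathcal N(y)-\mathcal N(y')-(y-y')|\le C\log(2+y)\big(1+\sqrt{y-y'}\big)\quad\text{for all }0\le y'<y.
$$
So the increments of $Z-\int s\Lambda$ satisfy the bound in (10). Now $dY=s^{-1}(dZ-s\Lambda\,dt)+X\,dt$, and $1/s$ is monotone with values in $[1,2]$. Apply (4) to the first term and Cauchy–Schwarz to the second to obtain (10).

It follows that $Y_t\lesssim e^{\rho t}$. Also $D_t\le Z_t^2/N\lesssim e^{2\delta t}/N$. Equations (6) and (7) now give the first part of (9) and the upper bound on $W$. Moreover, $\mathbb P(t_1<1/K)\le\mathbb EB/K$.

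It remains to bound $W$ below. In (i), use Lemma 2. In (ii), use $W\ge e^{-\delta t}Z_t-Ke^{-bt}$ at a large fixed $t$. The path on $[0,t]$ converges in total variation to the branching path. Hence the path is regular with probability at least $\mathbb P(\mathcal S)$ minus an arbitrarily small amount. Regular paths have $t_n\le\tau$ for large $N$, while domination gives $\limsup\mathbb P(t_n<\infty)\le\mathbb P(\mathcal S)$. ∎

On a regular family, $i+1\asymp e^{\delta t_i}$. For an interval $J\subset[m,m+1)\cap[0,\tau]$ we also have
$$
\sum_{t_i\in J}F(t_i)=\delta W\int_JF(t)e^{\delta t}dt+O\big(\|F\|_Je^{(\delta-b)m}\big), \tag{11}
$$
$$
\int_JF\,dY\lesssim e^{\rho m}\Big(\sqrt{\|F\|_J\sup\nolimits_J|F|}+e^{-bm}\|F\|_J\Big). \tag{12}
$$
The first follows from (4) and (9). For the second, interpolate $Y$ linearly at mesh $\varrho=\sup_J|F|/\|F\|_J$. By (10), the interpolation error is $\lesssim e^{\rho m}(\sqrt\varrho+e^{-bm})$. The variation of the interpolant is at most $C/\varrho$ times this bound. Apply (4) to the error and the supremum bound to the interpolant.

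## Appendix B. Linearization of the filter

Fix $\alpha\in(0,1/4)$. Let $K_i\ge K_*$ be minimal with $\mathbb P(B>K_i)\le\alpha(i+1)^{-8}$. The *truncated model* is obtained by conditioning on $B_i\le K_i$ for all $i$, an event of probability at least $1-2\alpha$. The profiles remain independent, and $K_i=O((i+1)^\eta)$ for every $\eta>0$.

By Cauchy–Schwarz, truncation changes the mean of $\lambda_i$ by $O((i+1)^{-4})$ in variation norm. It changes the covariances by the same order. If $B$ is bounded, take $K_*$ large enough that truncation has no effect.

In the truncated model, the infection rate given past infection times is $s_T\Lambda_T^*$, where $\Lambda_T^*$ is the posterior mean of $\Lambda_T$. Define
$$
L_T=\bar\Lambda_T+\int_{[0,T)}g(T-t)\,dY_t=\sum_{t_i<T}h(T-t_i)+\int_{[0,T)}g(T-t)\,dD_t. \tag{13}
$$

**Proposition 1.** *Uniformly over a regular family and $T\le\tau$,*
$$
\Lambda_T^*=L_T+O(e^{(\rho-b/3)T}).
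$$
*Moreover, $\Lambda_T^*\asymp e^{\delta T}$ for $1/K\le T\le\tau$.*

The statement is deterministic. It can therefore be applied to the filter of one model along paths generated by another.

*Proof.* Let $\Pi$ be the product prior of the truncated profiles, and put $x_i=\lambda_i-A$. The posterior $\Pi^*$ has density proportional to
$$
\mathcal L=\prod_{0<t_j<T}\frac{\Lambda_{t_j}}{\bar\Lambda_{t_j}}\ \exp\Big(-\int_0^Ts_tX_t\,dt\Big).
$$
For bounded $T$, both $\Lambda_T$ and $L_T$ are bounded. Applying (M3) to $\lambda_0$ bounds $\Lambda_T^*$ below when $T\ge1/K$. So we may assume $T$ is large.

By (11) and (12), both $\bar\Lambda_t$ and $L_t$ equal $\delta We^{\delta t}+O(e^{(\delta-b)t})$. Hence the second assertion follows from the first. By (M3), $\bar\Lambda_t\asymp e^{\delta t}$ for $t\ge1/K$. On the part of $[m,m+1)$ in this range, $\|1/\bar\Lambda\|\le Ce^{-\delta m}$.

**Step 1: the posterior density is not too large.** Put $r_j=X_{t_j}/\bar\Lambda_{t_j}$. Then
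$$
\log\mathcal L=\sum_i\xi_i+\sum_j\big(\log(1+r_j)-r_j\big),\qquad
\xi_i=\int_{(t_i,T)}x_i(t-t_i)\frac{s_t}{\bar\Lambda_t}\,dY_t .
$$
The $\xi_i$ are independent under $\Pi$. By (12), $\xi_i\lesssim e^{-\rho t_i}$ and $\sum_i|\Pi\xi_i|\le C$. On $(0,1/K)$ these bounds use $s\,dY/\bar\Lambda=-s\,dt$. Thus $\sum_i\|\xi_i\|_\infty^2\le C_\eta e^{\eta T}$. The second sum in $\log\mathcal L$ is nonpositive, so Hoeffding's lemma gives $\log\Pi\mathcal L^2\le C_\eta e^{\eta T}$.

For a lower bound, fix a small $\eta>0$. By Hoeffding's inequality and a union bound, with prior probability at least $1/2$,
$$
\Big|\sum_{1\le i<j}x_i(t_j-t_i)\Big|\le C_\eta e^{(\rho+\eta)t_j}\quad\text{for all }t_j<T.
$$
On this event, $|r_j|\le1/2$ whenever $t_j$ exceeds a constant $T_0$. Independently, (M3) gives $\lambda_0\ge c$ on $[1/K,T_0]$ with probability at least $c$. On the intersection of these events, the second sum in $\log\mathcal L$ is at least $-C-\sum_jr_j^2\ge-C_\eta e^{2\eta T}$.

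Jensen's inequality on this intersection gives $\log\Pi\mathcal L\ge-C_\eta e^{2\eta T}$. Since $\eta$ is arbitrary,
$$
\log\Pi\big[(d\Pi^*/d\Pi)^2\big]\le C_\eta e^{\eta T}\quad\text{for every }\eta>0. \tag{14}
$$

**Step 2: an exact identity.** Put
$$
w(t)=e^{(\rho-b)(T-t)},\qquad f_i=(x_i-g*x_i)(T-t_i),\qquad dM=dY-X\,dt .
$$
Then $|f_i|\le CK_iw(t_i)$ and
$$
\Lambda_T-L_T=\sum_if_i-\int_{[0,T)}g(T-t)\,dM_t .
$$

We use an exchangeable pair [15] weighted by Barker's ratio [16]. Draw $(\lambda_i)$ from $\Pi^*$ and, independently, $(\tilde\lambda_i)$ from $\Pi$. Write $\mathbb E^*$ for the joint expectation. Let $\tilde f_i$ and $\mathcal L^{(i)}$ result from replacing $\lambda_i$ by $\tilde\lambda_i$, and set $\ell_i=\log(\mathcal L^{(i)}/\mathcal L)\in[-\infty,\infty)$. The quantity
$$
\mathcal L\,\big(1+\tanh(\ell_i/2)\big)=\frac{2\mathcal L\mathcal L^{(i)}}{\mathcal L+\mathcal L^{(i)}}
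$$
is symmetric under this exchange, with $0/0$ read as $0$. Therefore $\mathbb E^*[(\tilde f_i-f_i)(1+\tanh(\ell_i/2))]=0$, and
$$
\Lambda_T^*-L_T=\sum_i\Pi f_i+\mathbb E^*\Big[\sum_i(\tilde f_i-f_i)\tanh(\ell_i/2)-\int_{[0,T)}g(T-t)\,dM_t\Big]. \tag{15}
$$
The first sum is $O(w(0))$, by the truncation estimates.

**Step 3: concentration.** Put
$$
d_i(t)=(\tilde\lambda_i-\lambda_i)(t-t_i)\mathbf 1\{t>t_i\},\qquad G(t)=\tfrac12\sum_i(\tilde f_i-f_i)d_i(t).
$$
Let $\bar G$ be the mean of $G$ under $\Pi\otimes\Pi$. Up to a truncation error $O(w(0))$, we have $\bar G(t)=\sum_{t_i<t}C_t(t_i)$, where
$$
C_t(a)=\mathbb E\big[(x-g*x)(T-a)\,x(t-a)\big].
$$
On $[m,m+1)$ we have $\|C_t\|\le Cw(m)$. Equation (5) says that $\int_{-\infty}^tC_t(a)e^{\delta a}da=e^{\delta t}g(T-t)$. The part of this integral with $a<0$ is $O(w(0))$. Hence (11) gives
$$
\bar G(t)=\delta We^{\delta t}g(T-t)+O\big(w(t)e^{(\delta-b)t}\big). \tag{16}
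$$

We need a uniform form of Hoeffding's inequality. If $F_1,\dots,F_r$ are independent, $\|F_i\|_J\le c_i$ and $\sigma^2=\sum c_i^2$, then
$$
\mathbb P\Big(\sup_J\Big|\sum_i(F_i-\mathbb EF_i)\Big|>y\sigma\Big)\le Cre^{-cy^2}.
$$
To see this, reduce to increasing $F_i$ by the Jordan decomposition. Split $J$ into $O(\sqrt r)$ points and open intervals on which $\sum\mathbb EF_i$ varies by at most $\sigma$. Then apply Hoeffding's inequality to the values and one-sided limits at those points.

Fix a small $\eta>0$, and take $y=e^{\eta T}$ on each unit interval. For the rest of this proof, $\lesssim$ hides a factor $C_\eta e^{C\eta T}$, where the constant in the exponent is absolute. Since $\sum_{t_i<t}w(t_i)^2\le Cw(t)^2e^{\delta t}$, we obtain
$$
X_t\lesssim e^{\rho t},\qquad G(t)-\bar G(t)\lesssim w(t)e^{\rho t}\qquad(0\le t<T) \tag{17}
$$
outside an event of prior probability at most $\exp(-ce^{2\eta T})$. By (14) and Cauchy–Schwarz, a bound of the same form holds under $\mathbb E^*$. The bracket in (15) is always at most $e^{CT}$ in absolute value, so we may discard the exceptional event.

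**Step 4: cancellation.** Assume (17). Put $T'=bT/(2\delta)$ and $J_m=[m,m+1)\cap[T',T)$. For small $\eta$, we have $\Lambda_t\asymp e^{\delta t}$ on $[T',T)$ and $\|1/\Lambda\|_{J_m}\lesssim e^{-\delta m}$. By (12) and (17),
$$
\mu_i:=\int_{[T',T)}\frac{s_td_i(t)}{\Lambda_t}\,dM_t\lesssim e^{-\rho t_i}.
$$
For $t_i\ge T'$, expanding the logarithms in $\ell_i$ gives
$$
|\ell_i-\mu_i|\le\sum_{t_i<t_j<T}\frac{d_i(t_j)^2}{\Lambda_{t_j}^2}\lesssim e^{-\delta t_i}.
$$
Since $|\tanh y-y|\le y^2$, it follows that $\tanh(\ell_i/2)-\mu_i/2\lesssim e^{-\delta t_i}$. For $t_i<T'$, this difference is $\lesssim1$.

Replacing every $\tanh(\ell_i/2)$ in (15) by $\mu_i/2$ therefore costs $\lesssim w(0)e^{\delta T'}=e^{(\rho-b/2)T}$. The integral over $[0,T')$ in (15) has the same bound, by total variation. What remains is
$$
\int_{[T',T)}H\,dM,\qquad H(t)=\frac{s_tG(t)}{\Lambda_t}-g(T-t).
$$
By (9), (16) and (17), $\sup_{J_m}|H|\lesssim w(m)e^{-bm}$. Also $\|G\|_{J_m}\lesssim w(m)e^{\delta m}$, so $\|H\|_{J_m}\lesssim w(m)$. Now (12) and (17) bound the remaining integral by
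$$
\lesssim\sum_{m\le T}w(m)e^{(\rho-b/2)m}\le Ce^{(\rho-b/2)T}.
$$
Choosing $\eta$ small completes the proof. ∎

## Appendix C. Proof of Theorem 1

### C.1 Likelihood ratios

We use the Hellinger process method [17]. Take two truncated models with the same $\delta$, and set
$$
\Delta_t=L_t^1-L_t^0,\qquad \mathcal H_T=\int_0^Te^{-\delta t}\Delta_t^2\,dt .
$$
By (M3), their laws on a bounded time interval are equivalent. Let $\mathrm{LR}_T$ be the likelihood ratio of model 1 to model 0 on $[0,T]$.

**Lemma 4.** *Consider a family that is regular for both models. Under truncated model 0, and uniformly in $N$, the following hold. On the paths of the family with $\mathcal H_\tau\le C$, the variable $\sup_{T\le\tau}|\log\mathrm{LR}_T|$ is bounded in probability. On those with $\mathcal H_\tau\to\infty$, we have $\mathrm{LR}_\tau\to0$ in probability.*

*Proof.* Put $y_t=(\Lambda_t^{*1}/\Lambda_t^{*0})^{1/2}-1$ and $U_T=\int_{(0,T]}y\,(dZ-s\Lambda^{*0}dt)$. This is a locally square-integrable martingale with
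$$
\langle U\rangle_T=\int_0^Ts\big(\sqrt{\Lambda^{*1}}-\sqrt{\Lambda^{*0}}\big)^2dt .
$$
The likelihood formula for point processes gives
$$
\tfrac12\log\mathrm{LR}_T=U_T-\tfrac12\langle U\rangle_T+\sum_{0<t_j\le T}\big(\log(1+y_{t_j})-y_{t_j}\big). \tag{18}
$$
By Proposition 1, $1+\langle U\rangle_T\asymp1+\mathcal H_T$ on the family, and $1+y_{t_j}\asymp1$.

For the first claim, stop $U$ when $\langle U\rangle$ reaches a large constant. Then $\sup U^2$ and $\sum y_{t_j}^2$ have bounded means, and (18) applies. For the second, $\sqrt{\mathrm{LR}_T}\,e^{\langle U\rangle_T/2}$ is the stochastic exponential of $U$. It is a nonnegative supermartingale, so its supremum is bounded in probability. ∎

Suppose now that $h_0=h_1$. Equation (13) and the identity $Y^j-g_j*Y^j=Z-h*Z+D-g_j*D$ give
$$
\Delta_t=\int_{[0,t)}(g_1-g_0)(t-a)\,dD_a,\qquad Y^1=F+\psi_1*F,\quad F=Y^0-g_0*Y^0-\int_0^{\cdot}\Delta . \tag{19}
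$$
Convolution with a function of size $O(e^{(\rho-b)t})$ preserves (10). So a family that is regular for model 0 is also regular for model 1, provided $\Delta_t\lesssim e^{\rho t}$.

### C.2 Equal kernels

For $N=\infty$ we have $D=0$, and hence $\Delta=0$. By Lemmas 3 and 4, $\lim_T\mathrm{LR}_T>0$ almost surely on $\mathcal S$ under truncated model 0. On $\mathcal S$, this law is therefore absolutely continuous with respect to truncated model 1, and hence with respect to model 1.

Let $\alpha\to0$, and then exchange the models. The laws of the infection times are equivalent on $\mathcal S$. Applying the same reporting mechanism to both preserves equivalence.

### C.3 Different kernels

Let $O_t$ count the reports up to time $t$.

**Lemma 5.** *Let $N=\infty$ and $\phi=\phi_0-A*\phi_0$, with $\phi_0$ bounded and real on $[0,\infty)$. In probability on $\mathcal S$,*
$$
\frac1T\int_0^Te^{-\delta t}(\phi*dO)(t)^2dt\to\frac{\delta W}{2\pi}\int_{\mathbb R}|\hat\phi|^2\Big\{p\hat\varpi(\delta)+p^2|\hat\varpi|^2\big(|1-\hat h|^{-2}-1\big)\Big\}d\omega ,
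$$
*where transforms without an argument are evaluated at $\rho+i\omega$.*

*Proof.* For one case, let $\Xi$ be the point process of transmission ages, $\iota$ the reporting indicator and $d$ the delay. Put
$$
\zeta=p\,\phi_0*\varpi*(\Xi-A)+\iota\,\phi(\cdot-d)-p\,\phi*\varpi .
$$
Then $\phi*dO=p\,\phi_0*\varpi+\sum_i\zeta_i(\cdot-t_i)$. The first term is bounded and can be ignored, and (8) applies to $\zeta$. We expand the square of the sum.

The diagonal terms contribute $T^{-1}\sum_{t_i\le T}e^{-\delta t_i}\int_0^{T-t_i}e^{-\delta a}\zeta_i(a)^2da$. On $\mathcal S$, we have $e^{-\delta t_i}\sim W/i$ and $\log Z_T\sim\delta T$. Bound the inner integral above by its value on $[0,\infty)$. Bound it below by its value on $[0,m]$ when $t_i\le T-m$. The strong law for logarithmic averages, followed by $m\to\infty$, gives the limit
$$
\delta W\int_0^\infty e^{-\delta a}\,\mathbb E\zeta(a)^2\,da .
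$$

The cross terms contribute $2T^{-1}\sum_j\int_0^Te^{-\delta t}S_{j-1}(t)\zeta_j(t-t_j)\,dt$, a sum of martingale differences. Keep only the indices with $j+1\le Ke^{\delta t_j}$. This restriction is predictable, and for large $K$ it removes nothing with probability close to $1$. By Cauchy–Schwarz, the $j$th integral has conditional second moment at most
$$
Ce^{-\delta t_j}\int_{t_j}^Te^{-\rho(t-t_j)}e^{-\delta t}S_{j-1}(t)^2dt .
$$
Over the retained indices, $\sum_{t_j\le t}e^{-\delta t_j}e^{-\rho(t-t_j)}\le CK$. By (8), the sum of the integrals has second moment $O(KT)$. So the cross terms vanish in probability.

Finally, $\Xi$ is Poisson given $\lambda$, so $\mathbb E|\hat\Xi-\hat A|^2=\hat A(\delta)+V=|\Psi|^2$ on the line. The reporting variables are independent of $\Xi$. Thus $\mathbb E|\hat\zeta|^2$ is the stated integrand, and Plancherel's theorem finishes the proof. ∎

Assume that $\mathbb Q_0$ and $\mathbb Q_1$ are not singular. Any function of the data that is almost surely constant under each law must then have the same value under both. The same is true of limits in probability. We apply this three times.

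*Growth rates.* By (8), the remainder $E=O-p\,\varpi*Z$ has $\mathbb EE_t^2\le Ce^{\delta t}$. Hence $e^{-\delta t}O_t\to p\hat\varpi(\delta)W>0$ in probability on $\mathcal S$. It follows that $\delta_0=\delta_1$.

*Boundary values.* Apply Lemma 5 with $\hat\phi=(1-\hat A_0)(1-\hat A_1)\hat\chi$, where $\chi$ is bounded with compact support. Divide the statistic by $e^{-\delta T}O_T$ to remove $W$. Equality of the two limits gives
$$
\int|\hat\chi|^2\,|\hat\varpi|^2\Big(|1-\hat A_1|^2|\Psi_0|^2-|1-\hat A_0|^2|\Psi_1|^2\Big)d\omega=0 .
$$
The factor multiplying $|\hat\chi|^2$ is bounded, continuous and even in $\omega$. Take $\chi(a)=m^{-1/2}e^{\rho a}\cos(\omega_0a)\mathbf 1_{[0,m]}(a)$ and let $m\to\infty$. This shows that the factor vanishes at every $\omega_0$. Thus $|1-\hat h_0|=|1-\hat h_1|$ on $\operatorname{Re}z=\rho$.

*Zeros.* The transform of the data continues meromorphically to $\operatorname{Re}z>\rho$ as
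$$
z\hat O(z)=\frac{p\hat\varpi(z)\mathcal W(z)}{1-\hat A(z)}+z\hat E(z),
$$
with $\hat E$ analytic there. By Lemma 2, its poles are almost surely the zeros of $1-\hat A$, with the same multiplicities. So $1-\hat h_0$ and $1-\hat h_1$ have the same zeros in this half-plane.

The ratio $(1-\hat h_0)/(1-\hat h_1)$ is therefore analytic and zero-free on $\operatorname{Re}z\ge\rho$. It has modulus $1$ on the boundary and tends to $1$ at infinity. By the maximum principle it equals $1$, so $h_0=h_1$. ∎

## Appendix D. Proof of Theorem 2

**(a)** By Theorem 1, the branching laws are singular on survival. For large fixed $m$, some test based on $t_1,\dots,t_m$ therefore has arbitrarily small errors given $t_m<\infty$. The law of these times converges in total variation as $N\to\infty$. By Lemma 3, the probability of $\{t_m<\infty=t_n\}$ vanishes as first $N$ and then $m$ tend to infinity. This proves separation.

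**(b)** Choose $\theta\in(1-\epsilon,1)$, and work on a regular family for model 0 given by Lemma 3. Put $q_t=We^{\delta t}/N$. Then $q_t=O(e^{-bt})$, $e^{\delta t_n}\asymp n$ and $q_{t_n}\to0$. Write $A=A_0$. By (G), (6) and comparison of a sum with an integral,
$$
Z_t=Nq_t-D_t-(u*D)(t)+O_\eta(e^{(\rho+\eta)t}),\qquad D_t=N\ell(Z_t/N)+O(q_t), \tag{20}
$$
where $\ell(y)=-\log(1-y)-y$.

We claim that there are constants $c_j,d_j$, with $c_1=1$, such that for every $m\ge1$,
$$
Z_t=N\sum_{j=1}^mc_jq_t^j+O(Nq_t^{m+1})+O_\eta(e^{(\rho+\eta)t}),
$$
$$
D_t=N\sum_{j=2}^{m+1}d_jq_t^j+O(Nq_t^{m+2})+O_\eta(q_te^{(\rho+\eta)t}). \tag{21}
$$
The first formula holds for $m=1$ because $D_t=O(Nq_t^2)$. At each order, it implies the second, because $\ell'(y)=O(y)$. For $j\ge2$,
$$
e^{j\delta t}+\int_0^tu(a)e^{j\delta(t-a)}da=\frac{e^{j\delta t}}{1-\hat A(j\delta)}+O(e^{\delta t}).
$$
Substituting (21) into (20) therefore gives the first formula at order $m+1$, with $d_j=-(1-\hat A(j\delta))c_j$. This proves the claim.

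None of the $d_j$ vanishes. Indeed, with $\tilde c_j=(-1)^{j-1}c_j$, the recursion is the formal identity
$$
1+\sum_{j\ge1}\tilde c_jq^j=\exp\Big(\sum_{j\ge1}\hat A(j\delta)\tilde c_jq^j\Big).
$$
Since $0<\hat A(j\delta)<1$ for $j\ge2$, induction gives $\tilde c_j>0$.

Let $\phi=g_1-g_0$. Its transform is $(1-\hat h)\{(1-\hat A_0)^{-1}-(1-\hat A_1)^{-1}\}$. For $j\ge2$, it vanishes at $j\delta$ exactly when $\hat A_0(j\delta)=\hat A_1(j\delta)$. Integrating by parts in (19) gives $\Delta_t=\phi(0)D_{t-}+(\phi'*D)(t)$. By (21) and Lemma 1,
$$
\Delta_t=N\sum_{j=2}^{m+1}j\delta\,\hat\phi(j\delta)\,d_jq_t^j+O(Nq_t^{m+2})+O(e^{(\rho-b/2)t}). \tag{22}
$$
If $k<\infty$, take $m=k$. Only the term $j=k+1$ remains in the sum, and it is nonzero. Hence
$$
1+\mathcal H_{t_n}\asymp1+n^{2k+1}/N^{2k}. \tag{23}
$$

Suppose $n^{2k+1}/N^{2k}\le\log N$. Then (22) gives $|\Delta_t|\le C\sqrt{1+t}\,e^{\rho t}$ for $t\le t_n$, since the main term exceeds $Ce^{\rho t}$ only at times of order $\log N$. By (19), the family with horizon $t_n$ is regular for both models. If $k=\infty$, a large $m$ in (22) gives the same conclusion, together with $\mathcal H_{t_n}=O(1)$.

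*Contiguity.* If $k=\infty$ or $n=O(N^{2k/(2k+1)})$, Lemmas 3 and 4 show that $\log\mathrm{LR}_{t_n}$ is bounded in probability on $\{t_n<\infty\}$. For an observable event $F\subset\{t_n<\infty\}$, the truncated laws satisfy
$$
\mathbb P_0(F)\le e^y\,\mathbb P_1(F)+\mathbb P_0(t_n<\infty,\ \log\mathrm{LR}_{t_n}<-y).
$$
So events whose probability tends to $0$ under model 1 have probability at most $2\alpha+o(1)$ under model 0. Let $\alpha\to0$ and exchange the models. The probabilities of $\{t_n<\infty\}$ are bounded below, so the conditional laws are contiguous.

*Separation.* If $n^{2k+1}/N^{2k}\to\infty$, discard data so that this ratio still diverges but is at most $\log N$. By Lemma 3, this changes the conditioning event by a set of vanishing probability. By (23) and Lemma 4, $\mathrm{LR}_{t_n}\to0$ in probability on $\{t_n<\infty\}$ under truncated model 0. Reject model 0 when $\mathrm{LR}_{t_n}$ exceeds a threshold that decreases slowly to $0$. Both errors tend to $0$ for the truncated models. They are $O(\alpha)+o(1)$ for the original models, and $\alpha$ is arbitrary. ∎

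## Appendix E. Proof of Theorem 3

**(a)** For SIR with superspreading, $\mathbb E\lambda(a)\lambda(a')=(1+v)\beta^2e^{-\gamma\max(a,a')}$. Integrating gives, on $\operatorname{Re}z=\rho$,
$$
V(z)=\frac{\sigma^2}{|z+\gamma|^2},\qquad \sigma^2=\beta\gamma+v\beta(\beta+\gamma).
$$
The profile $\lambda(a)=\nu\beta e^{-\gamma a}$ has $V$ of the same form, with $\sigma^2=v\beta^2$. In both cases,
$$
\Psi(z)=\frac{z-\rho+\kappa}{z+\gamma},\qquad 1-\hat h(z)=\frac{z-\delta}{z-\rho+\kappa},\qquad \kappa^2=\rho^2+\beta\gamma+\sigma^2 .
$$
This proves (3).

Let $\beta-\gamma=\delta$. With the second profile, the equation $\kappa=\kappa_0$ has a solution $v\ge0$ whenever $\beta\gamma\le2\beta_0\gamma_0$. With the first, it has one whenever $\gamma\le\gamma_0$.

Conversely, suppose $A(a)=\beta e^{-\gamma a}$ and $h=h_0$. The growth rates agree, and (2) forces $\Psi(z)=(z-\rho+\kappa_0)/(z+\gamma)$. Since $|\Psi(\rho)|\ge1$, we get $\kappa_0\ge\rho+\gamma$, which is the inequality $\beta\gamma\le2\beta_0\gamma_0$. Finally, $\hat A(2\delta)=\beta/(\beta+\delta)$, so $k=1$ when $\gamma\ne\gamma_0$.

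**(b)** Write $\beta,\gamma$ for $\beta_0,\gamma_0$. Choose $m\ge2$ with $2m/(2m+1)\ge1-\epsilon$, and $c>0$ with $R=1+(1+c)\delta/\gamma$. For small $\mu>0$, define
$$
\Phi(z)=1+\frac{c\mu}{z+\mu}\prod_{j=2}^m\frac{1-z/(j\delta)}{1+z/(j\gamma)},\qquad
1-\hat A_1=(1-\hat A_0)\Phi,\qquad \Psi_1=\Psi_0\Phi .
$$
Then $\hat A_1(0)=R$, and $\hat A_1(j\delta)=\hat A_0(j\delta)$ for $1\le j\le m$. As $\mu\to0$, $\Phi\to1$ uniformly on $\operatorname{Re}z\ge\rho$, so $\Psi_1$ is zero-free there. It remains to construct a profile with mean $A_1$ and $1+V=|\Psi_1|^2$.

Let $Q(z)=(z+\mu)\prod_{j=1}^m(z+j\gamma)$. The real polynomial
$$
Q(z)Q(\delta-z)\big(\Psi_1(z)\Psi_1(\delta-z)-1\big)
$$
has degree less than $2m+2$ and is invariant under $z\mapsto\delta-z$. So its degree is at most $2m$. As $\mu\to0$, it tends to $P_0(z)P_0(\delta-z)$, where $P_0(z)=\sqrt{\beta\gamma}\,z\prod_{j=2}^m(z+j\gamma)$. This limit has $2m$ simple real roots. For small $\mu$, the polynomial therefore equals $P(z)P(\delta-z)$, with $P$ real of degree $m$ and $P\to P_0$.

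Define $f$ by $\hat f=P/Q$. Then
$$
1+\hat f(z)\hat f(\delta-z)=\Psi_1(z)\Psi_1(\delta-z). \tag{24}
$$
Both $A_1$ and $f$ are linear combinations of $e^{-\mu a},e^{-\gamma a},\dots,e^{-m\gamma a}$. As $\mu\to0$, the coefficients of $e^{-\gamma a}$ tend to $\beta$ and $\sqrt{\beta\gamma}$, respectively. Those of the faster exponentials tend to $0$.

The residue of $\Phi$ at $-\mu$ is positive, while $1-\hat A_0(-\mu)<0$ and $\Psi_0(-\mu)>0$. Hence the coefficient of $e^{-\mu a}$ in $A_1$ is positive. Taking residues at $-\mu$ in (24) shows the same for $f$, because $\hat f(\delta+\mu)$ and $\Psi_1(\delta+\mu)$ are positive.

Fix a small $\mu$. Then $A_1$ and $f$ are positive and comparable to $e^{-\mu a}$. Choose a two-valued random variable $\vartheta$ with mean $0$, variance $1$ and $\vartheta>-\inf_a A_1(a)/f(a)$. The profile $\lambda=A_1+\vartheta f$ satisfies (M1)–(M3) and has $V=|\hat f|^2$. By (24), its factor is $\Psi_1$. Hence $h_1=h_0$ and $k\ge m$, and Theorem 2(b) applies.

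**(c)** The variation $B$ is bounded in both models, so no truncation is needed. We have $Y^1=Y^0+\chi*Y^0$, with $\chi(a)=(\gamma_0-\gamma_1)e^{-\gamma_1a}$. Paths that are regular for model 0 are therefore regular for model 1.

Here $\Delta=\phi*dZ$ with $\phi=h_1-h_0$. The quotient $\hat\phi/(1-\hat A_0)$ is the transform of a bounded function. On the line $\operatorname{Re}z=\rho$,
$$
\frac{|\hat\phi|^2}{|1-\hat h_0|^2}=\frac{(\kappa_1-\kappa_0)^2}{\omega^2+\kappa_1^2}.
$$
Lemma 5 with complete, immediate reporting gives $\mathcal H_T/T\to\delta W(\kappa_1-\kappa_0)^2/(2\kappa_1)$. By Proposition 1, both filters are asymptotic to $\delta We^{\delta t}$. Thus $y_t\to0$ and
$$
\langle U\rangle_T/T\to(\kappa_1-\kappa_0)^2/(8\kappa_1)
$$
in probability on $\mathcal S$.

The martingale strong law gives $U_T=o(\langle U\rangle_T)$ and $\sum_{0<t_j\le T}y_{t_j}^2\sim\langle U\rangle_T$. By (18), $\log\mathrm{LR}_T\sim-2\langle U\rangle_T$. Since $\langle U\rangle$ is increasing and $t_n\sim\delta^{-1}\log n$,
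$$
-\frac{\log\mathrm{LR}_{t_n}}{\log n}\to\frac{(\kappa_1-\kappa_0)^2}{4\delta\kappa_1}
$$
in probability under $\mathbb P_0^{\infty,n}$. Conditioning on $t_n<\infty$ changes the likelihood ratio only by a factor bounded above and below.

The type II error is the integral of the likelihood ratio over the acceptance region. That region has null probability bounded away from $0$, which gives the lower bound on $\mathcal E_2$. Accepting exactly when the displayed ratio is close to its limit gives the matching upper bound. ∎
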